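\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem*{defn}{Definition}
\newtheorem{remark}{Remark}[section]
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\F{\mathcal F}
\def\S{\mathcal S}
\def\D{\mathcal D}
\def\d{\partial}
\DeclareMathOperator{\ad}{ad}

\title{Exact local closures of PDF equations\\ with stationary or bounded colored noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The probability density function (PDF) of a system driven by colored noise obeys an unclosed equation. Local closures, whether perturbative or learned, replace the unknown term with a function of finitely many derivatives of the PDF. We ask when such a closure, of any order and possibly nonlinear, is exact from the initial time and for all initial densities. For additive stationary noise with an arbitrary integrable law, and a smooth drift with bounded derivatives in any dimension, this happens if and only if the drift is linear in every direction reached by the noise and the linearly filtered noise is Gaussian. The equation is then of second order, which gives a Pawula theorem for colored noise. For bounded noise that acts from the initial time, no smooth model has an exact local closure. For analytic models with one multiplicative stationary noise source, under growth and moment conditions, we classify those that have a closure of fixed order for all noise amplitudes and correlation lengths. The FitzHugh-Nagumo neuron has no exact local closure for any nonzero sine-Wiener or stationary Gaussian noise.
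\end{abstract}

\section{Introduction}

Neuron models are usually small systems of ordinary differential equations with random forcing. The single-time PDF of their state describes a population of such neurons and enters the computation of information-theoretic quantities. Gaussian white noise leads to a Fokker-Planck equation for this PDF. Physiological noise is correlated in time, the state is then not Markovian, and the PDF equation contains an unknown flux.

Most approximations of this flux are local: they use the PDF and a few of its derivatives at the current point and time. Examples are truncated cumulant expansions \cite{vK}, effective Fokker-Planck equations \cite{HJ,BM20}, and the local and semi-local large-eddy-diffusivity (LED) closures. Maltba, Zhao and Tartakovsky \cite{MZT} learn a local closure from Monte Carlo data, and appeal to Pawula's theorem \cite{Pawula} to stop their dictionary of derivatives at second order. This raises two questions. Does any finite dictionary contain the true equation? If it does, must that equation be of second order? Pawula's theorem answers neither. It concerns conditional moments of short-time increments, and for a non-Markovian process these are not the coefficients of the closure.

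Sufficient conditions for exactness are classical. Linear systems with Gaussian noise have an exact second-order equation \cite{H78,MAK}, as do some nonlinear systems that simplify under a change of variables \cite{H81}. It is commonly stated that this structure is lost for nonlinear drift or non-Gaussian noise \cite{BM20,MZM}. The evidence includes higher-order terms in formal expansions \cite{HMG} and solvable examples, such as a linear system driven by squared Gaussian noise \cite{LHG}. For fractional Brownian forcing, Baudoin and Coutin \cite{BC} obtain a second-order equation when the vector fields commute, and show that their formula is special to that case. For closures with memory, Bianucci and Mannella \cite{BM26} characterize exactness at second order within a class of renewal noises. We know of no result that excludes local closures of every order, or that classifies them when the law of the noise is not prescribed.

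We prove three such results. The main one, Theorem~\ref{thm:add}, is a complete classification for additive stationary noise and drifts with bounded derivatives. It concerns a single model with fixed parameters. The noise may be degenerate, and it is not assumed to be weak, short-correlated, Gaussian or Markovian. Theorem~\ref{thm:bdd} rules out exact closures for bounded noise that acts from the initial time, in any smooth model. Theorem~\ref{thm:mult} treats analytic models with scalar multiplicative noise, under growth and moment conditions, when exactness is required for all noise amplitudes and correlation lengths.

Section~\ref{sec:pdf} defines exact local closures and shows that positivity alone does not limit their order to two. Section~\ref{sec:exact} states the theorems, and Section~\ref{sec:neuron} applies them to neuron models. Section~\ref{sec:concl} discusses their scope. The theorems are proved in the Appendix.

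\section{Method of Distributions}\label{sec:pdf}

Let $x(t)\in\R^N$ solve
\begin{equation}\label{rode}
\dot x=V(x,t;\xi(t)),
\end{equation}
where $V$ is smooth, $\xi$ is a measurable random process, and $x(0)$ is independent of $\xi$ with density $f_0$. Let $\Phi_t$ be the random flow, $\Psi_t$ its inverse, and $J_t=\det D\Psi_t$. Given the noise, the density of $x(t)$ is
\[
\Pi(X,t)=f_0(\Psi_t(X))\,J_t(X),
\]
with $\Pi=0$ outside the range of $\Phi_t$. Write $V=\langle V\rangle+V'$, where $\langle V\rangle$ is the mean at fixed $(X,t)$. Averaging the continuity equation for $\Pi$ shows that $f=\E\Pi$ satisfies
\begin{equation}\label{pdf}
\d_tf+\nabla\cdot(\langle V\rangle f)+\F=0,\qquad \F\triangleq\nabla\cdot\E[V'\Pi].
\end{equation}
The hypotheses of our theorems allow differentiation in $X$ under the expectation, and make $f$ smooth in $X$ and $C^1$ in $t$.

\subsection{Local closures}

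\begin{defn}
The model has an \emph{exact local closure of order $m$} on $U\times(0,T)$ if, for each $(X,t)$ in this set, there is a function $F_{X,t}$ such that
\[
\F(X,t)=F_{X,t}\big((\d^\alpha f(X,t))_{|\alpha|\le m}\big)\qquad\text{for all nonnegative }f_0\in C_c^\infty .
\]
\end{defn}

No regularity is required of $F_{X,t}$ in any variable, so neural-network closures are included. We do not normalize $f_0$, because total mass is not a local quantity.

\begin{lem}\label{lem:lin}
An exact local closure of order $m$ can be taken linear:
\begin{equation}\label{lin}
\F(X,t)=\sum_{|\alpha|\le m}a_\alpha(X,t)\,\d^\alpha f(X,t)\qquad\text{for all }f_0\in C_c^\infty .
\end{equation}
\end{lem}

\begin{proof}
The quantities $\F(X,t)$ and $\d^\alpha f(X,t)$ are linear functionals of $f_0$. Suppose that the latter vanish for $|\alpha|\le m$, and write $f_0$ as a difference of nonnegative test functions. The two solutions have the same derivatives up to order $m$ at $(X,t)$, and hence the same $\F(X,t)$. Thus $\F(X,t)$ vanishes on the common kernel of finitely many functionals, and lies in their span.
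\end{proof}

\begin{remark}\label{rem:two}
For one fixed $f_0$ the flux is always local, since it equals $\E[V'\mid x(t)=X]\,f$ \cite{BV}. The issue is whether one equation serves all initial densities. If there is no closure of order $m$, then there are two nonnegative solutions that agree to order $m$ in $X$ at some $(X,t)$ but have different $\F(X,t)$.
\end{remark}

\subsection{An exact closure of order four}\label{sec:four}

Take $V=\xi(t)(-X_2,X_1)$, so that $\Phi_t$ is the rotation by $\theta(t)=\int_0^t\xi$. On $0<t\le2$ let
\[
p(\theta,t)=\frac1{2\pi}\sum_{n\in\mathbb Z}e^{-n^2t^2/2-b(t)n^4+in\theta},\qquad b(t)=\epsilon\,(t-1)_+^2 .
\]
For small $\epsilon>0$ this is positive, because on $1\le t\le2$ it converges uniformly to a wrapped Gaussian density as $\epsilon\to0$. For $t\le1$ let $\xi$ be a single standard Gaussian variable. For $t>1$ let $\xi=\dot\theta=-p(\theta,t)^{-1}\int_0^\theta\d_tp$. This noise has zero mean and almost surely bounded paths, and $\theta(t)$ modulo $2\pi$ has density $p$. With $\vartheta$ the polar angle,
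\[
\d_tf=t\,\d_\vartheta^2f-\dot b(t)\,\d_\vartheta^4f
\]
for every $f_0$. The order cannot be lowered for $t>1$, since on an annulus $f(\cdot,t)$ can be any trigonometric polynomial in $\vartheta$. A restriction to second order therefore needs a hypothesis beyond positivity and conservation of mass.

\section{Exact Closures}\label{sec:exact}

We call a noise \emph{stationary} if it is measurable, integrable, continuous in $L^1(\Omega)$, has zero mean, and has a one-time law that does not depend on $t$. Nothing else is assumed about its multi-time laws. Gaussian laws may be degenerate. The flow of the drift $v$ is denoted by $\phi_t$.

\subsection{Additive noise}

Consider
\begin{equation}\label{add}
\dot x=v(x)+\xi(t),\qquad \xi(t)\in\R^N .
\end{equation}
Let $A=Dv(0)$, let $\S_0$ be the span of the support of $\xi(0)$, and set
\[
\S=\sum_{i\ge0}A^i\S_0,\qquad z(t)=\int_0^te^{(t-s)A}\xi(s)\,ds .
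\]

\begin{thm}\label{thm:add}
Let $v$ be smooth with bounded derivatives of every order $\ge1$, and let $\xi$ be stationary. For each $T>0$ the following are equivalent.
\begin{enumerate}
\item[(i)] The model \eqref{add} has an exact local closure of some finite order on $\R^N\times(0,T)$.
\item[(ii)] $v(X+e)=v(X)+Ae$ for all $X\in\R^N$ and $e\in\S$, and $z(t)$ is Gaussian for every $t<T$.
\item[(iii)] The noise has finite variance and, for all $f_0\in C_c^\infty$ and $t<T$,
\begin{equation}\label{fp}
\d_tf+\nabla\cdot(vf)=\D(t):\nabla^2f,\qquad
\D(t)\triangleq\int_0^te^{(t-s)A}\,\E[\xi(s)\xi(t)^\top]\,ds .
\end{equation}
\end{enumerate}
\end{thm}

Equation \eqref{fp} is the second-order cumulant closure \cite{vK}, of which the semi-local LED closure is a variant. Within this class, if \eqref{fp} is not exact then no local closure is. In particular, no choice of non-Gaussian statistics can compensate for a nonlinear drift.

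The proof compares three kinds of initial data. Rapidly oscillating data force $\xi(0)$ to be Gaussian. Steep exponential data then limit the order to two. Quadratic data show that the diffusion coefficient records the local slope of $v$. Finally, steep data are carried to $X$ by paths that arrive at high speed and average this slope out. The last two facts are compatible only if the slope is constant.

\subsection{Bounded noise}

\begin{thm}\label{thm:bdd}
In \eqref{rode}, let $\xi$ be continuous in probability and take values in a fixed compact set. Suppose that there is an exact local closure of some finite order on $U\times(0,T)$, with $U$ open. Then each point of $U$ has a neighborhood $U'$ and a time $t_0>0$ such that $V'(X,t)=0$ almost surely for every $(X,t)\in U'\times[0,t_0)$.
\end{thm}

This statement is local, and $V$ need only be defined for $X\in U$. Stationarity is not assumed, and the noise may enter nonlinearly.

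\subsection{Multiplicative noise}

Consider the family
\begin{equation}\label{mult}
\dot x=v(x)+\sigma\,\eta(t/\tau)\,g(x),\qquad \sigma,\tau>0,
\end{equation}
with scalar $\eta$. We use the following growth condition.

\medskip\noindent\textbf{(H)} The fields $v,g$ and each of their derivatives grow at most polynomially. For each compact $K$ and each $T$ there is $C$ such that, for all $u\in L^1(0,T)$, solutions of $\dot x=v+ug$ starting in $K$ exist on $[0,T]$ and satisfy
\[
\log(1+\sup|x|)+\int_0^T\big(|Dv(x)|+|u||Dg(x)|\big)dt\le C(1+\|u\|_1).
\]
It holds for fields with bounded derivatives, and also for the cubic model of Section~\ref{sec:fhn}. Write $\ad_vg=[v,g]=Dg\,v-Dv\,g$ and
\[
\hat g_s=(D\phi_s)^{-1}g\circ\phi_s,\qquad Z_t(X)=\int_0^t\eta(s/\tau)\,\hat g_s(X)\,ds .
\]

\begin{thm}\label{thm:mult}
Let $v$ and $g\not\equiv0$ be real-analytic on $\R^N$ and satisfy (H). Let $\eta$ be stationary, with unit variance and all exponential moments. For each $T>0$ the following are equivalent.
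\begin{enumerate}
\item[(i)] There is $m$ such that, for all $\sigma,\tau>0$, the model \eqref{mult} has an exact local closure of order $m$ on $\R^N\times(0,T)$.
\item[(ii)] The vector $Z_t(X)$ is Gaussian for all $X$, $\tau$ and $t<T$, and
\begin{equation}\label{comm}
[g,\ad_v^kg]\equiv0\qquad\text{for all }k\ge1 .
\end{equation}
\item[(iii)] For all $\sigma,\tau$ and $t<T$, we have $\F=0$ outside $\phi_t(\R^N)$, and inside this set
\[
\F=-\sigma^2\,\nabla\cdot\big(g\,\nabla\cdot(r_tf)\big),\qquad
r_t=\int_0^t\E[\eta(t/\tau)\eta(s/\tau)]\,(\phi_{t-s})_*g\,ds .
\]
\end{enumerate}
\end{thm}

\begin{remark}
Condition \eqref{comm} is the linearization condition of geometric control theory \cite{Krener}. Near a point where $g,\dots,\ad_v^{N-1}g$ are independent, it says that there are coordinates in which $g$ is constant and $v$ is affine.
\end{remark}

\section{Neuron Models}\label{sec:neuron}

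\subsection{Integrate-and-fire, phase and rate models}

Sine-Wiener (SW) noise, $\xi(t)=\sigma\sin(\sqrt{2/\tau}\,W_t)$, is bounded and has positive variance for every $t>0$. By Theorem~\ref{thm:bdd}, the non-spiking leaky integrate-and-fire model $\dot x=\sigma^2/(2x)-\mu x+\xi$ of \cite{MZT} has no exact local closure for any $\sigma,\tau>0$. The same holds for the Morris-Lecar and Hodgkin-Huxley models with an SW input current.

Theorem~\ref{thm:add} covers unbounded noise. The phase neuron $\dot x=I-\sin x+\xi$ has no exact local closure for any nonzero stationary noise. Neither does the rate network $\dot x=-x+K\tanh x+\xi$, if $\S_0$ contains a coordinate vector $e_i$ with $Ke_i\ne0$.

\subsection{Stochastic FitzHugh-Nagumo model}\label{sec:fhn}

The FitzHugh-Nagumo (FHN) neuron with channel noise is
\begin{equation}\label{fhn}
\dot x_1=x_1-x_1^3/3-x_2+I,\qquad \dot x_2=\epsilon(x_1+\alpha-\beta x_2)+\xi(t).
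\end{equation}
Its drift is outside the scope of Theorem~\ref{thm:add}. However, rescaling to large $|x|$ makes any fixed noise look weak and slowly varying. The argument behind Theorem~\ref{thm:mult} then applies at fixed parameters.

\begin{cor}\label{cor:fhn}
Fix any $I,\epsilon,\alpha,\beta$ and $T>0$. The model \eqref{fhn} has no exact local closure of any order on $\R^2\times(0,T)$ if $\xi$ is
\begin{enumerate}
\item[(a)] SW noise with any $\sigma,\tau>0$;
\item[(b)] a nonzero stationary Gaussian process, such as the Ornstein-Uhlenbeck process; or
\item[(c)] stationary, with all exponential moments and a non-Gaussian one-time law.
\end{enumerate}
\end{cor}

\section{Conclusions}\label{sec:concl}

For additive stationary noise and smooth drifts with bounded derivatives, exact local PDF equations occur only when the noise sees a linear system and produces a Gaussian response. The restriction to second order made in \cite{MZT} loses no exact closure in this class, although it does not follow from positivity. For the two SW-driven neurons studied there, no finite dictionary contains an equation valid for all initial densities. A learned closure may fit its training solution perfectly, but it cannot be exact on both members of the pair in Remark~\ref{rem:two}.

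These results concern exactness from the initial time, with an initial state independent of the noise. They do not bound the error of approximate closures, and they do not address closures with memory. Theorem~\ref{thm:mult} uses small $\sigma$ and large $\tau$. We do not know whether a closure at a single pair $(\sigma,\tau)$ always implies \eqref{comm}.

\appendix
\section{Derivation of the Closure Criteria}

\subsection{Relations and exponential data}

A \emph{relation} of order $m$ at $(X,t)$ is an identity $c_*\F=\sum_{|\alpha|\le m}c_\alpha\d^\alpha f$ at that point, valid for all $f_0\in C_c^\infty$, whose real coefficients are not all zero. It extends to complex data. By truncation and dominated convergence, it also extends to the data without compact support used below.

Relations pass to limits. Take a sequence of relations, multiply each functional by a nonzero constant, and evaluate on data that depend on a parameter $k$. If the results converge for every $k$, then the limits satisfy a nontrivial linear relation with coefficients independent of $k$. To see this, normalize the rescaled coefficient vectors and extract a convergent subsequence.

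Marcinkiewicz's theorem \cite{Marc} states that a characteristic function of the form $e^Q$, with $Q$ a polynomial, is Gaussian. It extends to random vectors by projection onto lines. Its relevance to truncated cumulant hierarchies is well known \cite{HT}.

\begin{lem}\label{lem:marc}
Let $Z(t)$, $0\le t<T$, be random vectors with all exponential moments and $Z(0)=0$. Suppose that $\chi_t(k)=\E e^{-ik\cdot Z(t)}$ and $\d_t\chi_t(k)$ are jointly continuous, and that $\d_t\chi_t=Q_t\chi_t$ for $t>0$, with polynomials $Q_t$ of degree at most $m$. Then each $Z(t)$ is Gaussian.
\end{lem}

\begin{proof}
On a small ball, $\chi_s\neq0$ for all $s\le t$, and there $\log\chi_t=\int_0^tQ_s\,ds$ is a polynomial. Since $\chi_t$ is entire, it is the exponential of this polynomial everywhere. Apply Marcinkiewicz's theorem.
\end{proof}

For the data $f_0(y)=e^{\lambda k\cdot y}$, with $|k|=1$ and $\lambda\ge1$, define at $(X,t)$
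\[
\E_\lambda[\,\cdot\,]=\E[\,\cdot\,\Pi]/f,\qquad P=D\Psi_t(X)^\top k .
\]
In the settings of Theorems~\ref{thm:add} and~\ref{thm:bdd}, for small $t$, we have $D\Psi_t=I+O(t)$, and the derivatives of $\Psi_t$ and $\log J_t$ of positive order are bounded. All constants are deterministic. Hence
\begin{equation}\label{tilt}
\d^\alpha\Pi=\lambda^{|\alpha|}\big(P^\alpha+O(1/\lambda)\big)\Pi,\qquad |P-k|\le Ct .
\end{equation}

\begin{lem}\label{lem:order}
In these two settings there is $t_0>0$ with the following property. If \eqref{lin} holds at $(X,t)$ with $t<t_0$, and $|\F|/f=O(\lambda^d)$ as $\lambda\to\infty$ for each $k$, then $a_\alpha(X,t)=0$ for $|\alpha|>d$.
\end{lem}

\begin{proof}
Let $Q(p)=\sum_{|\alpha|=n}a_\alpha p^\alpha$ be the highest nonzero homogeneous part, and let $k$ maximize $|Q|$ on the unit sphere. By equivalence of norms on polynomials, $Q(P)/Q(k)\ge1/2$ for $t<t_0$, where $t_0$ depends only on $m$, $N$ and the constant $C$ in \eqref{tilt}. Thus $|\F|/f\ge\frac12|Q(k)|\lambda^n-O(\lambda^{n-1})$, and $n\le d$.
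\end{proof}

\subsection{Bounded noise: proof of Theorem~\ref{thm:bdd}}

The idea that finite propagation speed limits the order of an equation is classical \cite{Miz}. Here no well-posedness or regularity of the closure is available, and we use positivity instead.

Work near a point of $U$ and at small times. Since speeds are bounded, only nearby values of $f_0$ matter, and any smooth $f_0$ is admissible. By \eqref{tilt}, $|\F|\le C\lambda f$. Lemma~\ref{lem:order} and \eqref{pdf} give $\d_tf=b\cdot\nabla f+cf$, with $b,c$ independent of $f_0$.

Let $\tilde\E[\,\cdot\,]=\E[\,\cdot\,J_t]/\E J_t$. The function $\tilde\E f_0(\Psi_t)$ is a quotient of two solutions, so it is annihilated by $\d_t-b\cdot\nabla$. This applies to $M=\tilde\E\Psi_t$, for which $DM=I+O(t)$. Therefore $b=(DM)^{-1}\d_tM$ is continuous up to $t=0$ and uniformly Lipschitz in $X$.

The variance $\tilde\E|\Psi_t|^2-|M|^2$ is also annihilated by $\d_t-b\cdot\nabla$, and it vanishes at $t=0$. By the method of characteristics it vanishes on a smaller cylinder, so $\Psi_t$ is deterministic there. The identity $\d_t\Psi_t+D\Psi_t\,V=0$ shows that $V$ is deterministic for almost every $t$. Continuity in probability extends this to every $t$. \qed

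\subsection{Additive noise: proof of Theorem~\ref{thm:add}}

Clearly (iii) implies (i). Steps 1--6 assume (i) and prove the linearity in (ii). Step 7 completes the proof.

\paragraph{Step 1: the one-time law is Gaussian.}
Fix $X$ and take $f_0(y)=e^{ik\cdot(y-X)/t}$. As $t\to0$, $(\Psi_t(X)-X)/t\to-v(X)-\xi(0)$ in probability. With $\chi(k)=\E e^{-ik\cdot\xi(0)}$,
\[
t^{|\alpha|}\d^\alpha f\to(ik)^\alpha e^{-ik\cdot v(X)}\chi(k),\qquad
t\F\to-e^{-ik\cdot v(X)}\,k\cdot\nabla\chi(k).
\]
The limiting relation reads $c_*k\cdot\nabla\chi=Q\chi$, with $Q$ a polynomial. Since $\chi\ne0$ near the origin, $c_*\ne0$, and $Q(0)=0$. Integration along rays shows that $\chi$ is the exponential of a polynomial. Hence $\xi(0)$ is Gaussian.

Its covariance $C_0$ has range $\S_0$. The noise is now continuous in every $L^p(\Omega)$, $p<\infty$. By Jensen's inequality, $\E\exp(\lambda\int_0^t|\xi|)\le e^{C\lambda^2}$ for $\lambda\ge1$, so exponential data are admissible.

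\paragraph{Step 2: the order is two at small times.}
For exponential data, $|\log\Pi|\le C\lambda(1+\int_0^t|\xi|)$. Thus $\E\Pi^2\le e^{C\lambda^2}$ and $f\ge e^{\E\log\Pi}\ge e^{-C\lambda}$. For small $c>0$,
\[
\exp\big(c\,\E_\lambda|\xi(t)|^2\big)\le\E_\lambda e^{c|\xi(t)|^2}
\le f^{-1}\big(\E\Pi^2\;\E e^{2c|\xi(t)|^2}\big)^{1/2}\le e^{C\lambda^2}.
\]
Hence $|\F|/f\le C\lambda\,\E_\lambda|\xi(t)|\le C\lambda^2$. By Lemma~\ref{lem:order}, for $t<t_0$,
\begin{equation}\label{two}
-\F=a:\nabla^2f+b\cdot\nabla f+cf .
\end{equation}

We now set up an induction. Put $w(X)=v(X)-AX$, $\S_{-1}=\{0\}$ and $\S_i=\sum_{l\le i}A^l\S_0$. Let $j\ge1$, and assume that $Dw(X)$ vanishes on $\S_{j-2}$ for all $X$. With $B=A^{j-1}C_0$, Steps 3--6 show that $Dw(X)B=0$, which is the same assertion for $\S_{j-1}$. By the induction hypothesis, for $\zeta\in\S_0$,
\begin{equation}\label{taylor}
Dw(y)e^{rA}\zeta=\frac{r^{j-1}}{(j-1)!}Dw(y)A^{j-1}\zeta+O(|r|^j|\zeta|),
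\end{equation}
and this estimate may be differentiated in $y$. We write $y_s$, $0\le s\le t$, for the solution of \eqref{add} with $y_t=X$.

\paragraph{Step 3: quadratic data determine $a$.}
We claim that, for fixed $X$ and $t\to0$, the coefficients $b,c$ stay bounded and, as quadratic forms,
\begin{equation}\label{aexp}
a(X,t)=\D(t)+t^{j+1}\big(a_1(X)+o(1)\big),\qquad a_1(X)\triangleq\frac{Dw(X)B}{(j+1)!}.
\end{equation}
Differentiating $\phi_{t-s}(y_s)$ in $s$ gives $\phi_t(\Psi_t(X))=X-Z(X)$, where $Z=\int_0^tD\phi_{t-s}(y_s)\xi(s)\,ds$. Duhamel's formula reads
\[
D\phi_r(y)=e^{rA}+\int_0^rD\phi_{r-q}(\phi_qy)\,Dw(\phi_qy)\,e^{qA}\,dq .
\]
Together with \eqref{taylor}, it yields
\[
Z=z(t)+Z_1+O(t^{j+2}),\qquad Z_1(X)=\int_0^t\frac{(t-s)^j}{j!}Dw(X)A^{j-1}\xi(s)\,ds .
\]
In this step, remainders are bounded with their $X$-derivatives in every $L^p(\Omega)$, $p<\infty$, locally uniformly in $X$.

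Let $\rho$ be a polynomial of degree at most two, and take $f_0=(\rho\circ\phi_t)\det D\phi_t$. Then
\[
\Pi=\rho(X-Z)\det(I-DZ)=\rho(X-z)-\nabla\cdot(\rho Z_1)+O(t^{j+2}).
\]
We have $\E\xi(t)=\E Z_1=0$, $\E[z\,\xi(t)^\top]=\D$ and $\E[Z_1\xi(t)^\top]=t^{j+1}(a_1+o(1))$. It follows that $\nabla^2f=\nabla^2\rho+O(t^{j+2})$ and
\[
-\F-\D:\nabla^2f=t^{j+1}\Big(\sum_{i,l}\d_i\d_l\big((a_1)_{il}\,\rho\big)+o(1)\Big).
\]
The linear map from the derivatives of $\rho$ at $X$ to those of $f$, up to order two, tends to the identity. Comparison with \eqref{two} proves the claim.

\paragraph{Step 4: growth of exponential data.}
Fix $X$ and a unit vector $k$, and take $f_0=e^{\lambda k\cdot y}$. From here to the end of Step 6, $o(1)$ refers to $t\to0$ and is uniform in $\lambda$. By \eqref{pdf}, \eqref{tilt} and \eqref{two},
\[
\d_t\log f=\lambda^2\,\E_\lambda[P\cdot aP]+O(\lambda),
\]
uniformly for small $t$. Duhamel's formula along $y_s$ gives
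\[
D\Psi_t=e^{-tA}-\int_0^t(I+O(t))\,Dw(y_q)\,e^{(q-t)A}\,dq .
\]
By \eqref{taylor}, for $\zeta\in\S_0$ and $0\le s\le t$,
\[
D\Psi_t\,e^{(t-s)A}\zeta=e^{-sA}\zeta-\int_0^t\frac{(q-s)^{j-1}}{(j-1)!}Dw(y_q)A^{j-1}\zeta\,dq+O(t^{j+1}|\zeta|).
\]
Averaging only over an independent copy $\xi'$ of the noise, we can write
\[
P\cdot\D P=\int_0^t\E'\big[(k\cdot D\Psi_te^{(t-s)A}\xi'(s))\,(k\cdot D\Psi_t\,\xi'(t))\big]ds .
\]
Insert the preceding expansion in both factors and use \eqref{aexp}. The result is
\begin{equation}\label{hj}
\d_t\log f=\lambda^2\Big\{\alpha_0(t)+t^{j+1}\big[k\cdot a_1(X)k-\E_\lambda\mathcal I+o(1)\big]\Big\}+O(\lambda).
\end{equation}
Here $\alpha_0(t)=k\cdot e^{-tA}\D e^{-tA^\top}k=t\,(k\cdot C_0k+o(1))$ does not depend on $X$, and
\[
\mathcal I=\int_0^1\kappa(q)\,k\cdot Dw(y_{tq})Bk\,dq,\qquad
\kappa(q)=\frac{(q-1)^{j-1}+\int_0^1(q-s)^{j-1}ds}{(j-1)!}.
\]
The variable $\mathcal I$ is bounded by a deterministic constant. With $h=\lambda t$, integration of \eqref{hj} gives
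\begin{equation}\label{lower}
\log f\ge h^2\big(\tfrac12k\cdot C_0k-o(1)\big)-C\lambda .
\end{equation}

\paragraph{Step 5: the dominant noise paths are nearly constant.}
A bar denotes the time average over $[0,t]$. Write $\xi=C_0^{1/2}\zeta$, where each $\zeta(s)$ is standard Gaussian in $\S_0$. Put $n=C_0^{1/2}k$ and $\Delta^2=\overline{|\zeta+hn|^2}$. Since $v$ is Lipschitz,
\begin{align*}
\log\Pi&\le C\lambda-h\,n\cdot\bar\zeta+Cth\,\overline{|\zeta|}\\
&=C\lambda+\tfrac12h^2|n|^2+\tfrac12\overline{|\zeta|^2}-\tfrac12\Delta^2+Cth\,\overline{|\zeta|}.
\end{align*}
Using $\overline{|\zeta|^2}\le2\Delta^2+2h^2|n|^2$, we obtain for small $t$
\[
\log\Pi\le C\lambda+h^2\big(\tfrac12|n|^2+Ct\big)+\tfrac{1-t}2\,\overline{|\zeta|^2}-\tfrac14\Delta^2 .
\]
Jensen's inequality gives $\E\exp(\frac{1-t}2\overline{|\zeta|^2})\le t^{-N/2}$, whatever the joint law of the noise. Dividing by the lower bound \eqref{lower}, we find for $0<\delta<1$
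\[
\E_\lambda\mathbf 1_{\{\Delta>\delta h\}}\le t^{-N/2}\exp\big(C\lambda+\lambda^2t^2(o(1)-\delta^2/4)\big).
\]
For each fixed $t$ below a threshold depending on $\delta$, this tends to zero as $\lambda\to\infty$.

\paragraph{Step 6: these paths average out the slope of $v$.}
Let $\pi$ be the orthogonal projection onto $\S_{j-2}^\perp$, so that $w=w\circ\pi$. Put
\[
L=ht^j,\qquad Y(q)=\pi y_{tq}/L,\qquad \gamma(q)=-\frac{(q-1)^j}{j!}\,\pi Bk .
\]
On the event $\{\Delta\le\delta h\}$ we claim that
\begin{equation}\label{path}
\|Y-\gamma\|_\infty+\|Y'-\gamma'\|_{L^1(0,1)}\le C(\delta+t+1/L).
\end{equation}
Indeed,
\[
y_s=e^{(s-t)A}X-\int_s^te^{(s-r)A}\big(\xi(r)+w(y_r)\big)dr .
\]
On $\S_0$ we have $\pi e^{rA}=r^{j-1}\pi A^{j-1}/(j-1)!+O(|r|^j)$, and the remainder has derivative $O(|r|^{j-1})$. The leading term, with $\xi$ replaced by $-hC_0k$, produces exactly $L\gamma$. In the norms of \eqref{path}, this replacement costs $O(\delta)$, the remainder costs $O(t)$, and the term containing $X$ costs $O(1/L)$. Since $|w(y)|\le C(1+|\pi y|)$, Gronwall's inequality gives $\sup|\pi y_s|\le C(1+L)$. The term containing $w$ thus costs $O(t+1/L)$, which proves \eqref{path}.

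Given $\varepsilon>0$, choose $\psi\in C_c^1(0,1)$ such that $-\psi(q)(q-1)^{j-1}/(j-1)!$ is within $\varepsilon$ of $\kappa$ in $L^1(0,1)$. Up to errors bounded by $C\varepsilon+C_\varepsilon(\delta+t+1/L)$,
\begin{align*}
\mathcal I&\approx\int_0^1\psi\,k\cdot Dw(LY)\gamma'\,dq\approx\int_0^1\psi\,k\cdot Dw(LY)Y'\,dq\\
&=-\frac1L\int_0^1\psi'\,k\cdot w(LY)\,dq\approx-\frac1L\int_0^1\psi'\,k\cdot w(L\gamma)\,dq .
\end{align*}
The last expression is deterministic and independent of $X$. Choose $\varepsilon$, then $\delta$, then $t$, and finally let $\lambda\to\infty$, so that $L\to\infty$. Step 5 gives
\begin{equation}\label{avg}
\lim_{t\to0}\limsup_{\lambda\to\infty}\big|(\E_\lambda\mathcal I)(X,t)-(\E_\lambda\mathcal I)(0,t)\big|=0 .
\end{equation}

By \eqref{tilt}, $|\log f(X,t)-\log f(0,t)|\le C\lambda$. Subtract \eqref{hj} at the origin, where $a_1=0$, from \eqref{hj} at $X$. Integrate over $(0,t)$, divide by $\lambda^2$, and let $\lambda\to\infty$. By \eqref{avg} and the reverse Fatou lemma, $t^{j+2}|k\cdot a_1(X)k|=o(t^{j+2})$. Therefore
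\[
k\cdot Dw(X)Bk=0\qquad\text{for all }X,k .
\]
Polarizing and differentiating, we see that $k_1\cdot D^2w(X)(Bk_2,Bk_3)$ is antisymmetric in $(k_1,k_2)$. It is also symmetric in $(k_2,k_3)$, so it vanishes. For $e$ in the range of $B$ this gives $w(X+se)=w(X)+s\,Dw(X)e$. Differentiate in $X$ and let $s\to\infty$. Since $Dw$ is bounded, $Dw(X)e$ is constant, and it equals $Dw(0)e=0$. The induction is complete, and $v(X+e)=v(X)+Ae$ for all $e\in\S$.

\paragraph{Step 7: the linear case.}
Suppose that $v$ has this property. Then $\Phi_t=\phi_t+z(t)$, and $\Pi=\rho(X-z(t))$, where $\rho$ is the noise-free solution at time $t$. Put $p=e^{-tA^\top}k$ and
\[
\chi_t(k)=\E e^{-ip\cdot z(t)}=\E\exp\Big(-ik\cdot\int_0^te^{-sA}\xi(s)\,ds\Big).
\]
For the data that give $\rho=e^{ip\cdot X}$, we have $f=\rho\chi_t$ and $\F=-\rho\,\d_t\chi_t$. Under (i), Lemma~\ref{lem:marc} shows that $z(t)$ is Gaussian, which completes (ii).

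Conversely, assume (ii). Then $\xi(0)=\lim_{t\to0}z(t)/t$ is Gaussian, so the noise has finite variance. Differentiating the Gaussian formula for $\chi_t$ gives $\d_t\chi_t=-(p\cdot\D p)\chi_t$. Hence $\F=-\D:\nabla^2f$ for $\rho=e^{ip\cdot X}$, and Fourier superposition gives (iii). \qed

\subsection{Weak and slowly varying Gaussian noise}

Under (H), Gronwall's inequality for the variational equations bounds each derivative of $\Psi_t$ on $\Phi_t(K)$ by $Ce^{C\|u\|_1}$. Together with Jensen's inequality, this gives the uniform integrability needed in the rest of the Appendix.

\begin{lem}\label{lem:frozen}
Let smooth pairs $(v_n,g_n)$ satisfy (H) uniformly in $n$ and converge in $C^\infty_{\rm loc}$ to an analytic pair $(v,g)$. Let $\xi_n=\sigma_n\eta_n$, where $0<\sigma_n\to0$ and the $\eta_n$ are stationary Gaussian processes of unit variance with
\[
\sup_{s,t\le T}\E(\eta_n(s)-\eta_n(t))^2\le\varepsilon_n,\qquad 0<\varepsilon_n\to0 .
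\]
If each model $\dot x=v_n+\xi_ng_n$ has a relation of order $m$ at every point of $\R^N\times(0,T)$, then $(v,g)$ satisfies \eqref{comm}.
\end{lem}

\begin{proof}
We may assume that $g(X_0)\ne0$ for some $X_0$. For a constant $h$, let $\phi^h$ be the flow of $v+hg$, and put
\[
\Psi^h=\phi^h_{-t}(X),\qquad Y(h;X,t)=\int_0^t\big((\phi_r^h)_*g\big)(X)\,dr .
\]
Then $\d_h\Psi^h=-D\Psi^h\,Y$ and
\begin{equation}\label{Yeq}
\d_tY+[v+hg,Y]=g .
\end{equation}
Choose a cylinder $\mathcal U=U\times(0,t_1)$, with $X_0\in U$, on which $Y(0;X,t)\ne0$ and the backward paths with $|h|\le1$ stay within distance $1/2$ of $X_0$. For small $p$, let $R(X,t,p)$ be the small solution of
\[
R=p\cdot Y(R;X,t).
\]
It is analytic by the implicit function theorem.

\emph{The function $R$ is a polynomial in $p$.} Fix $(X,t)\in\mathcal U$ and write $\nu=\sigma_n^2$. Take $f_0(y)=\psi_0(y)e^{k\cdot(y-X_0)/\nu}$, where the cutoff $\psi_0\ge0$ equals one for $|y-X_0|\le1$ and zero for $|y-X_0|\ge2$. For small $k$, the function
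\[
h\mapsto k\cdot(\Psi^h-X_0)-h^2/2
\]
is strictly concave on $[-1,1]$. Its maximum is at least $-|k|/2$ and is attained at an interior point $h(k)$.

We apply Laplace's method in the variable $h=\xi_n(t)$, which is Gaussian with variance $\nu$. By Cauchy-Schwarz, the event $|h|>1$ contributes at most $Ce^{(2|k|-1/4)/\nu}$ to $\nu^{|\alpha|}\d^\alpha f$ and to $\nu\F$. This is negligible if $|k|<1/10$. Jensen's and Markov's inequalities give
\[
\mathbb P\big(\|\xi_n-h\|_{L^1(0,t)}>\varepsilon_n^{1/4}\big)\le\sqrt2\exp\big(-1/(4t^2\varepsilon_n^{1/2}\nu)\big),
\]
so this event is negligible as well. Outside these two events, the backward flow and its derivatives are uniformly within $o(1)$ of $\Psi^h$ and its derivatives. There $\nu\log\Pi=k\cdot(\Psi^h-X_0)+o(1)$, and the weight $\Pi$ concentrates $h$ at $h(k)$. With $p=(D\Psi^{h(k)})^\top k$, we obtain
\[
\nu^{|\alpha|}\d^\alpha f/f\to p^\alpha,\qquad \nu\F/f\to h(k)\,g(X)\cdot p .
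\]
The map $k\mapsto p$ is a local diffeomorphism at zero, and the critical point equation says that $h(k)=R(X,t,-p)$. The limiting relation has $c_*\ne0$, because the monomials $p^\alpha$ are independent. Hence $(g\cdot p)R$ is a polynomial in $p$ of degree at most $m$. It vanishes where $g\cdot p=0$, so it is divisible by $g\cdot p$. Thus $R$ is a polynomial in $p$ of degree less than $m$, with coefficients analytic on $\mathcal U$.

\emph{The function $R$ is linear in $p$.} Define
\[
\mathcal L_h=\d_t+(v+hg)\cdot\nabla_X-\big(D(v+hg)^\top p\big)\cdot\nabla_p .
\]
Equation \eqref{Yeq} says that $\mathcal L_h(p\cdot Y)=g\cdot p$ at fixed $h$. Let $\mu=1-p\cdot\d_hY(R;X,t)$. Implicit differentiation of $R=p\cdot Y(R;X,t)$ gives
\[
\mu\,\mathcal L_RR=g\cdot p,\qquad \mu\,p\cdot\nabla_pR=R .
\]
Eliminating $\mu$,
\begin{equation}\label{key}
R\,\mathcal L_RR=(g\cdot p)\,p\cdot\nabla_pR .
\end{equation}
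All factors are polynomials in $p$, so \eqref{key} holds for all complex $p$.

Fix $p$ with $g\cdot p\ne0$ and $p\cdot Y(0;X,t)\ne0$, and put $r(\lambda)=R(X,t,\lambda p)$. By \eqref{key}, $r$ divides $\lambda^2r'$. A nonzero root of $r$ would have lower multiplicity in $\lambda^2r'$ than in $r$, so there is no such root. Since $r'(0)\ne0$, the polynomial $r$ is linear.

\emph{Conclusion.} The quadratic part of $R$ is $(p\cdot Y)(p\cdot\d_hY)|_{h=0}$. Hence $\d_hY|_{h=0}=0$ on $\mathcal U$. Differentiating \eqref{Yeq} at $h=0$ gives $[g,Y|_{h=0}]=0$, and a time derivative gives $[g,(\phi_t)_*g]=0$. Further derivatives at $t=0$ give \eqref{comm} on $U$, and analyticity extends it to $\R^N$.
\end{proof}

\subsection{Multiplicative noise: proof of Theorem~\ref{thm:mult}}

Again (iii) implies (i).

\paragraph{(i) implies (ii).}
Fix $\tau$, $t$ and $X_0$. Let $X=\phi_t(X_0)$ and $f_0(y)=\psi_0(y)e^{ik\cdot(y-X_0)/\sigma}$, with $\psi_0$ a cutoff around $X_0$. As $\sigma\to0$, $\Psi_t(X)=X_0-\sigma Z_t(X_0)+o(\sigma)$ almost surely. Put $p=D\phi_t(X_0)^{-\top}k$, $J^0=1/\det D\phi_t(X_0)$ and $\chi_t(k)=\E e^{-ik\cdot Z_t(X_0)}$. Since $g(X)\cdot p=\hat g_t(X_0)\cdot k$,
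\[
\sigma^{|\alpha|}\d^\alpha f\to J^0(ip)^\alpha\chi_t(k),\qquad \F\to-J^0\,\d_t\chi_t(k).
\]
The limiting relation has $c_*\ne0$, and Lemma~\ref{lem:marc} shows that $Z_t(X_0)$ is Gaussian. If $g(X_0)\ne0$, the limit $Z_t(X_0)/t\to\eta(0)g(X_0)$ shows that $\eta(0)$ is Gaussian.

Now fix $\sigma$ and let $\tau\to\infty$. Then $\eta(\cdot/\tau)\to\eta(0)$ in probability, both in $L^1(0,t)$ and at time $t$. For each $f_0$, the quantities $\F$ and $\d^\alpha f$ converge to those of the model with the time-independent Gaussian noise $\sigma\eta(0)$. That model therefore has a relation of order $m$ at every point, for every $\sigma$. Lemma~\ref{lem:frozen} gives \eqref{comm}.

\paragraph{(ii) implies (iii).}
The field $[g,\hat g_s]$ is analytic in $s\ge0$, and its Taylor series at zero vanishes by \eqref{comm}. Pulling back by the flow of $v$, we get $[\hat g_r,\hat g_s]=0$ for all $r,s\ge0$.

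Fix $X_0$ and let $\mathcal T=\operatorname{span}\{\hat g_s(X_0):s\ge0\}$. We construct an analytic map $\Theta:\mathcal T\to\R^N$ with
\begin{equation}\label{orbit}
\Theta(0)=X_0,\qquad D\Theta(\zeta)\,\hat g_s(X_0)=\hat g_s(\Theta(\zeta))\quad\text{for all }s\ge0 .
\end{equation}
Near $\zeta=0$, such a map exists at any base point. One composes the flows of those $\hat g_{s_i}$ that form a basis there, noting that a combination of the fields which vanishes at the base point vanishes along its orbit.

To obtain a global map, write $X_0=\phi_\delta(X_*)$ with $\delta>0$ small, and let $\Theta_*$ be the local map at $X_*$. By analyticity, the vectors $\hat g_r(X_*)$ with $0<r<\delta$ span all the $\hat g_r(X_*)$. We can therefore choose smooth controls $u_\zeta$, linear in $\zeta\in\mathcal T$, with
\[
\int_0^\delta u_\zeta(r)\hat g_r(X_*)\,dr=D\phi_\delta(X_*)^{-1}\zeta .
\]
Let $\Theta(\zeta)$ be the value at time $\delta$ of the solution of $\dot x=v+u_\zeta g$ starting at $X_*$. By (H), it is defined and analytic on all of $\mathcal T$. For small $\zeta$ it equals $\phi_\delta(\Theta_*(D\phi_\delta(X_*)^{-1}\zeta))$, and $\phi_\delta$ maps $\hat g_{\delta+s}$ to $\hat g_s$. So \eqref{orbit} holds near zero, and by analyticity everywhere.

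By \eqref{orbit}, the solution of \eqref{mult} from $X_0$ is $\phi_t(y_t)$, with $y_t=\Theta(\sigma Z_t(X_0))$. Let $\Sigma_t$ be the covariance of the centered Gaussian vector $\sigma Z_t(X_0)$. For $\psi\in C_c^\infty$, the function $\psi\circ\Theta$ has bounded derivatives by \eqref{orbit}. Regarding vector fields as differential operators,
\[
\frac d{dt}\E\psi(y_t)=\tfrac12\dot\Sigma_t:\E\big[\nabla^2(\psi\circ\Theta)(\sigma Z_t)\big]
=\sigma^2\int_0^t\E[\eta(t/\tau)\eta(s/\tau)]\;\E\big[(\hat g_s\hat g_t\psi)(y_t)\big]\,ds .
\]
Integrate against $f_0(X_0)$, take adjoints, and push forward by $\phi_t$. This gives the formula in (iii) on $\phi_t(\R^N)$. If $X$ lies outside that set, then $\Pi$ vanishes near $X$ almost surely, and $\F(X,t)=0$. \qed

\subsection{FHN model: proof of Corollary~\ref{cor:fhn}}

Case (a) follows from Theorem~\ref{thm:bdd}. For the other cases, put $x_1=Ly_1$, $x_2=L^3y_2$ and $t=s/L^2$, with $L\ge1$. Then
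\begin{align*}
y_1'&=-y_1^3/3-y_2+L^{-2}y_1+L^{-3}I,\\
y_2'&=\epsilon(L^{-4}y_1+L^{-5}\alpha-L^{-2}\beta y_2)+u,\qquad u(s)=L^{-5}\xi(s/L^2).
\end{align*}
For any integrable $u$,
\[
(|y_1|+|y_2|)'+|y_1|^3/3\le C(1+|y_1|+|y_2|)+|u| .
\]
This bounds $\sup|y|$ and $\int|y_1|^3$ by $C(1+\|u\|_1)$, so (H) holds uniformly in $L$.

In case (c), take $L=1$ and repeat Step 1 of the proof of Theorem~\ref{thm:add}, with the data multiplied by a cutoff around $X$. Condition (H) justifies the limits. A closure would force $\xi(0)$ to be Gaussian, contrary to the hypothesis.

In case (b), a closure for \eqref{fhn} gives a closure of the same order for every rescaled model. Lemma~\ref{lem:frozen} applies as $L\to\infty$, and the limit $v=(-y_1^3/3-y_2,\,0)$, $g=(0,1)$ must satisfy \eqref{comm}. But
\[
\ad_vg=(1,0),\qquad \ad_v^2g=(y_1^2,0),\qquad \ad_v^3g=(y_1^4/3-2y_1y_2,\,0),
\]
so $[g,\ad_v^3g]=(-2y_1,0)\not\equiv0$, a contradiction. \qed

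\end{document}
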